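# A SHORT PROOF OF LƯU'S SUFFICIENT OPTIMALITY CONDITIONS AT REGULAR POINTS

Claude

*Autonomous unpublished manuscript*

## § 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Banach spaces, $C\subset X$ is a non-empty closed convex set and $K\subset Y$ is a closed convex cone. Given $f:X\to\mathbb R$ and $F:X\to Y$, we study the problem

$$(\mathrm I)\quad\begin{cases}\text{minimize } f(x)\\ \text{over all } x\in C \text{ with } F(x)\in K.\end{cases}$$

The main theorem of Lưu [1, Theorem 3.1] concerns a regular feasible point at which $f$ and $F$ are twice continuously differentiable and a Lagrange multiplier exists. It says that the point is a local solution if the Hessian of the Lagrangian is coercive on the linearizing cone. The closest earlier result, for $C=X$, is due to Maurer and Zowe [2].

The proof in [1] has three layers. It quotes the generalized open mapping theorem of Zowe and Kurcyusz [3], deduces that the linearizing cone approximates the feasible set, and then estimates the effect of this approximation on the Hessian. The main difficulty lies in the quoted theorem, a form of the Robinson–Ursescu theorem [4], [5]. See [6], [7] for that theory, and [8] for a version for closed cones obtained by renorming.

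The proof below quotes only Baire's theorem and Taylor's formula. It is shorter because it works with whatever ball Baire's theorem provides. This ball is never moved to the origin or shrunk, and one reflection $y\mapsto 2y-v$ inside it replaces the usual successive approximation with decreasing tolerances. A single identity in a convex cone then cancels both the centre of the ball and the Taylor remainder of $F$, and exhibits the required element of the linearizing cone.

The simplification lies in this arrangement, and the ingredients are classical. Correcting a feasible displacement so that it falls in the linearizing cone is the strategy of [2] and [1]. Combining Baire's theorem with a geometric series goes back to Banach and Schauder. The principle behind (2.5) below, that suitable convex sets have the same interior as their closures, is found in Lifshits [9], Jameson [10] and Robinson [4].

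Section 2 proves the approximation theorem [1, Theorem 2.2]. Section 3 derives the main theorem and its first-order companion [1, Theorem 3.2]. Section 4 shows that the main theorem implies Banach's inverse mapping theorem, which explains why an argument of this type appears. The separate results of [1, § 4], where regularity is not assumed, are not treated here.

## § 2. APPROXIMATION OF THE FEASIBLE SET BY THE LINEARIZING CONE

Write $M=C\cap F^{-1}(K)$. Fix a point $\bar x\in M$ at which $F$ is Fréchet differentiable, and put $T=F'(\bar x)$. We use the convex cones

$$C(\bar x)=\{\lambda(c-\bar x)\mid c\in C,\ \lambda\ge0\},\qquad K(F(\bar x))=\{k-\lambda F(\bar x)\mid k\in K,\ \lambda\ge0\}.$$

As in [3], the point $\bar x$ is *regular* when

$$T\,C(\bar x)-K(F(\bar x))=Y. \tag{2.1}$$

The *linearizing cone* is

$$L=\{\xi\in C(\bar x)\mid T\xi\in K(F(\bar x))\}.$$

**THEOREM 2.1.** *If $F$ is Fréchet differentiable at the regular point $\bar x\in M$, there is a map $h:M\to L$ with*

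$$\|h(x)-(x-\bar x)\|=o(\|x-\bar x\|)\qquad(x\to\bar x,\ x\in M). \tag{2.2}$$

*Proof.* The set

$$G=\{(u,y)\in X\times Y\mid \bar x+u\in C,\ \ F(\bar x)+Tu+y\in K\}$$

is closed, convex and contains $(0,0)$. Its multiples $nG$, $n=1,2,\dots$, therefore increase, and their union is the convex cone

$$\Gamma=\{(u,y)\mid u\in C(\bar x),\ \ Tu+y\in K(F(\bar x))\}.$$

By definition,

$$(\xi,0)\in\Gamma\iff\xi\in L, \tag{2.3}$$

and (2.1), applied to $-y$, says that

$$\text{for each } y\in Y \text{ there is } u\in X \text{ with } (u,y)\in\Gamma. \tag{2.4}$$

Let $D=\{y\mid (u,y)\in G\text{ for some } u \text{ with }\|u\|\le1\}$. By (2.4), the sets $nD$ cover $Y$. By Baire's theorem, $\overline D$ contains an open ball $U$, say with centre $a$ and radius $\rho>0$. We claim that

$$U\subset D. \tag{2.5}$$

Let $y_0\in U$. Given $y_{n-1}\in U$, the open ball $2y_{n-1}-U$ contains the point $y_{n-1}\in\overline D$, so it contains some $v_n\in D$. Put $y_n=2y_{n-1}-v_n\in U$, and choose $u_n$ with $\|u_n\|\le1$ and $(u_n,v_n)\in G$. Since $G$ is convex and contains the origin, it contains

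$$\sum_{n=1}^N2^{-n}(u_n,v_n)=\Big(\sum_{n=1}^N2^{-n}u_n,\ \ y_0-2^{-N}y_N\Big).$$

As $X$ is complete and $U$ is bounded, these points converge to some $(u,y_0)$ with $\|u\|\le1$. The limit lies in the closed set $G$, which proves (2.5).

Using (2.4), fix $b$ with $(b,-a)\in\Gamma$. Set $h(\bar x)=0$. For $x\in M\setminus\{\bar x\}$ put

$$d=x-\bar x,\qquad r=F(x)-F(\bar x)-Td,\qquad t=\|r\|/\rho+\|d\|^2.$$

Feasibility of $x$ means that $(d,r)\in G$. Since $\|r/t\|<\rho$, (2.5) provides $u$ with $\|u\|\le1$ and $(u,a-r/t)\in G$. Adding three elements of $\Gamma$ gives

$$(d,r)+t\,(u,\ a-r/t)+t\,(b,-a)=\big(d+t(u+b),\ 0\big)\in\Gamma .$$

By (2.3), $h(x):=d+t(u+b)$ belongs to $L$. Finally, $\|h(x)-d\|\le(1+\|b\|)\,t=o(\|d\|)$, because $\|r\|=o(\|d\|)$. ∎

## § 3. SUFFICIENT CONDITIONS OF SECOND AND FIRST ORDER

For a cone $S$, let $S^*$ be the set of continuous linear functionals that are non-negative on $S$. For $\Lambda\in Y^*$, write

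$$\mathcal L(x,\Lambda)=f(x)-\langle\Lambda,F(x)\rangle .$$

**THEOREM 3.1.** *Let $f$ and $F$ be twice Fréchet differentiable at the regular point $\bar x\in M$. Assume that $\Lambda\in K^*$ and $\sigma>0$ satisfy*

a) $\mathcal L'_x(\bar x,\Lambda)\in(C(\bar x))^*$ *and* $\langle\Lambda,F(\bar x)\rangle=0$;

b) $\mathcal L''_{xx}(\bar x,\Lambda)(\xi,\xi)\ge\sigma\|\xi\|^2$ *for every* $\xi\in L$.

*Then, for each $\alpha\in(0,\sigma/2)$,*

$$f(x)\ge f(\bar x)+\alpha\|x-\bar x\|^2$$

*for all $x\in M$ sufficiently close to $\bar x$. In particular, $\bar x$ is a strict local solution of Problem* (I).

*Remark 3.1.* This contains [1, Theorem 3.1] in full. Continuity of the derivatives, which is assumed there, is not needed.

*Proof of Theorem 3.1.* Let $Q=\mathcal L''_{xx}(\bar x,\Lambda)$. For $x\in M$, write $d=x-\bar x$ and $h=h(x)$, with $h(x)$ from Theorem 2.1. We have $\langle\Lambda,F(x)\rangle\ge0$ and $d\in C(\bar x)$. Hence a) and Taylor's formula give, as $x\to\bar x$,

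$$f(x)-f(\bar x)\ \ge\ \mathcal L(x,\Lambda)-\mathcal L(\bar x,\Lambda)\ \ge\ \tfrac12Q(d,d)+o(\|d\|^2).$$

The bilinear form $Q$ is bounded, $h\in L$ and $\|h-d\|=o(\|d\|)$. So, by b),

$$Q(d,d)=Q(h,h)+o(\|d\|^2)\ \ge\ \sigma\|h\|^2+o(\|d\|^2)=\sigma\|d\|^2+o(\|d\|^2).$$

The two displays together prove the theorem. ∎

The first-order condition follows in the same way.

**THEOREM 3.2.** *Let $f$ and $F$ be Fréchet differentiable at the regular point $\bar x\in M$. Assume that, for some $\beta>0$, $\langle f'(\bar x),\xi\rangle\ge\beta\|\xi\|$ for every $\xi\in L$. Then, for each $\alpha\in(0,\beta)$,*

$$f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$$

*for all $x\in M$ sufficiently close to $\bar x$.*

*Proof.* With $d$ and $h$ as above,

$$f(x)-f(\bar x)=\langle f'(\bar x),h\rangle+o(\|d\|)\ \ge\ \beta\|h\|+o(\|d\|)=\beta\|d\|+o(\|d\|).\qquad∎$$

*Remark 3.2.* In all three theorems, regularity can be weakened to the requirement that $Y_0=T\,C(\bar x)-K(F(\bar x))$ be a closed linear subspace of $Y$, a condition of the kind used by Attouch and Brezis [11]. Indeed, the second coordinates of the elements of $\Gamma$ then form exactly $Y_0$. In particular $r\in Y_0$, and the proof of Theorem 2.1 applies with $U$ a ball of $Y_0$.

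## § 4. A SPECIAL CASE: BANACH'S INVERSE MAPPING THEOREM

Nothing in this section is used above. Its purpose is to show that any proof of Theorem 3.1, even with only the conclusion that $\bar x$ is a local solution, yields the following classical result in a few more lines.

**COROLLARY 4.1** (Banach). *A continuous linear bijection $A:E\to Y$ between real Banach spaces has a continuous inverse.*

*Proof.* Give $X=E\times Y\times E^*\times\mathbb R$ the maximum norm, and write $x=(e,y,\varphi,s)$. Take $\bar x=0$, $\Lambda=0$, $K=\{0\}$ and

$$C=\{x\mid\|y\|\le s,\ \|\varphi\|\le s\},\qquad F(x)=Ae-sy,\qquad f(x)=s^2-2\varphi(e).$$

Here $F'(0)x=Ae$, so the origin is regular and $L=\{x\in C\mid e=0\}$. Also $f'(0)=0$, and $f''(0)(x,x)=2s^2=2\|x\|^2$ on $L$. By Theorem 3.1, there is $\delta>0$ such that $f(x)\ge0$ for all feasible $x$ with $\|x\|<\delta$.

Let $e\in E$ be a unit vector and put $s=\|Ae\|>0$. By the Hahn–Banach theorem, choose $\varphi\in E^*$ with $\|\varphi\|=\varphi(e)=1$. The point $(se,Ae,s\varphi,s)$ is feasible and has norm $s$, and $f$ takes the value $-s^2<0$ there. Hence $\|Ae\|\ge\delta$, and so $\|A^{-1}\|\le1/\delta$. ∎
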